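# A Separation Principle for Error Feedback in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that communication compression can be designed independently of the algorithm it serves. One error-feedback link is attached to an arbitrary averaged fixed-point iteration, such as ADMM with nonsmooth costs and constraints. The compressor may be any contractive one, subject to a single scalar condition on the relaxation parameter $\alpha$. The compressed trajectory then follows the uncompressed one for all time, with constants independent of the problem, the dimension and the network. Consequently, linear and polynomial convergence rates carry over, however they were proved. We show that the minimal data rate for this property is $\Theta(\log\frac1{1-\alpha})$ bits per coordinate and iteration, and that a linear link needs three integrators. As an application, we obtain explicit guarantees for nonconvex learning with biased compressors.

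## I. Introduction

When $N$ networked agents train a model on local data, they solve
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
and for large $n$ their messages must be compressed. Carnevale and Bastianello [1] proposed treating compression as a module. They added an integral action to the ADMM block of ADMM-Tracking Gradient [2] and proved almost sure convergence for unbiased contractive compressors. Their parameter thresholds come from timescale separation and depend on the network. This leaves the basic question of modular design open: *can one compression module be attached to any algorithm of a broad class and preserve its behavior, without a new analysis?*

Most error-feedback results concern one algorithm at a time and assume smooth costs [3]–[6]. Without smoothness, the integral action of [3] can fail [7]. The closest black-box results [8]–[10] require linear convergence. For a contraction factor $\varrho$, the scheme of [9] uses $O(\log(1+\frac1{1-\varrho}))$ bits per coordinate and iteration. Repeating the compressor until its error is negligible [11] also costs a problem-dependent logarithm, which can cancel the benefit of compression [12]. Differential quantization [13] does follow the uncompressed trajectory, but it relies on a single worker who can compute that trajectory.

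Our main contribution is a positive answer for all averaged iterations. We bound the distance between the compressed and uncompressed trajectories on an infinite horizon, without strong convexity, smoothness or uniqueness of solutions (Theorem 1). Convergence rates are inherited instance by instance (Theorem 2), and an input-output form of the bound covers the nonconvex problem of [1] (Theorem 3). We then determine the required data rate up to a constant factor (Theorem 4). It does not depend on $\varrho$, and it is infinite without averaging. Finally, we show that linear links with one or two integrators cannot have this property (Theorem 5).

The link uses the EControl recursion of Gao, Islamov and Stich [14], designed for stochastic gradients, and applies it to the fixed-point residual. The virtual iterate in our analysis is standard [15] and resembles the correction step that lets proximal methods tolerate relative errors [16]. To our knowledge, the trajectory bound, its consequences and the two converses are new.

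*Notation:* Norms are Euclidean, $\Delta X^t:=X^{t+1}-X^t$, and $\|X\|_t^2:=\sum_{k=0}^t\mathbb E\|X^k\|^2$. The letter $K$ denotes absolute constants. The graph is undirected and connected, with neighbor sets $\mathcal N_i$ and degrees $d_i$. For a stacked vector $x$, the mean of its blocks is $\bar x$, and $x_\perp:=x-\mathbf 1\otimes\bar x$.

## II. Problem Description and Preliminaries

### A. Problem Setup

We consider algorithms of the form
$$\zeta^{t+1}=\zeta^t+\alpha r^t,\qquad r^t:=T(\zeta^t,v^t)-\zeta^t,\qquad\alpha\in(0,1),\tag{2}$$
with input $v^t$ and output $O(\zeta^t,v^t)$. We call (2) the *exact run* and $r^t$ its *residual*. The algorithm is *closed* if it has no input.

**Assumption 1.** For all $z,z',v,v'$,
$$\|T(z,v)-T(z',v')\|^2+\|O(z,v)-O(z',v')\|^2\le\|z-z'\|^2+\|v-v'\|^2.\tag{3}$$

For a closed algorithm without output, this only says that $T$ is nonexpansive.

The state is split into blocks $z_a$. Each block has an *owner*, who evaluates $T_a$ from local data and from the blocks of which it holds copies. The owner and all users of a block hold a copy of it.

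### B. ADMM and ADMM-Tracking Gradient

Let $\rho>0$ and let the functions $\varphi_i$ be closed, proper and convex. Distributed ADMM [17] has one block per directed edge, with
$$Y_i=\arg\min_Y\Big\{\varphi_i(Y)-\Big\langle Y,v_i+\sum_{j\in\mathcal N_i}z_{ij}\Big\rangle+\frac{\rho d_i}2\|Y\|^2\Big\},\qquad T_{ji}=-z_{ij}+2\rho Y_i.\tag{4}$$
Agent $i$ owns $z_{ji}$. With tildes denoting differences between two evaluations,
$$\|\tilde T\|^2=\|\tilde z\|^2-4\rho\sum_i\Big\langle\tilde Y_i,\sum_j\tilde z_{ij}-\rho d_i\tilde Y_i\Big\rangle.\tag{5}$$
At a fixed point, $z_{ij}+z_{ji}=2\rho Y_i=2\rho Y_j$. Hence all $Y_i$ equal some $Y$ with $\sum_iv_i\in\sum_i\partial\varphi_i(Y)$. Conversely, any such $Y$ gives a fixed point, by adding a suitable antisymmetric edge flow to $z_{ij}=\rho Y$. We use (4) in two ways.

*Convex problems.* Take $\varphi_i=f_i$ and $v=0$. Since $\sum_jz_{ij}-\rho d_iY_i\in\partial f_i(Y_i)$, monotonicity and (5) show that $T$ is nonexpansive. The same holds with maximal monotone operators in place of $\partial f_i$.

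*Nonconvex problems.* Take $\varphi_i=\frac12\|\cdot\|^2$. The inner product in (5) is then $\langle\tilde Y_i,\tilde Y_i-\tilde v_i\rangle\ge\frac12\|\tilde Y_i\|^2-\frac12\|\tilde v_i\|^2$. Thus (3) holds with input $\sqrt{2\rho}\,v$ and output $\sqrt{2\rho}\,Y$. ADMM-Tracking Gradient [2] writes $Y_i=(y_i,s_i)$ and closes the loop with
$$v_i^t=(x_i^t,\nabla f_i(x_i^t)),\qquad x_i^{t+1}=x_i^t+\gamma(y_i^t-x_i^t)-\gamma\delta s_i^t.\tag{6}$$

The *tracking gains* of this consensus block are constants $\tau,\tau_0$ such that every exact run satisfies
$$\|Y-\mathbf 1\otimes\bar v\|_t\le\tau\|\Delta v\|_t+\tau_0\|r^0\|.\tag{7}$$
To see that they exist, write $T=Sz+Bv$. The residual stays in the range of $I-S$ and obeys $r^{t+1}=((1-\alpha)I+\alpha S)r^t+B\Delta v^t$. This recursion is stable on that range because $\|S\|\le1$, and the tracking error is a linear function of $r^t$.

## III. Trajectory-Preserving Error Feedback

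Each block is moved with a shared velocity $h_a$. The owner accumulates in $e_a$ the discrepancy between the residual and this velocity, and corrects $h_a$ with one compressed message per iteration.

> **Algorithm 1** (block $a$)
>
> **Initialization:** a common $z_a^0$, and $h_a^0=e_a^0=0$.
>
> **For** $t=0,1,\dots$
> 1. The owner computes $g_a^t=T_a(z^t,v^t)-z_a^t$ and $p_a^t=g_a^t-h_a^t+\eta e_a^t$, and transmits $\mathcal C_a(p_a^t)$.
> 2. All holders set $h_a^{t+1}=h_a^t+\mathcal C_a(p_a^t)$ and $z_a^{t+1}=z_a^t+\alpha h_a^{t+1}$.
> 3. The owner sets $e_a^{t+1}=e_a^t+g_a^t-h_a^{t+1}$.

Let $\varepsilon_a^t:=p_a^t-\mathcal C_a(p_a^t)$, and let $\mathbb E_t$ condition on everything preceding the compression at time $t$. Initial data are deterministic. Inputs are square integrable and may depend on the past.

**Assumption 2.** There is $\theta=\sqrt{1-c}\in(0,1)$ such that $\mathbb E_t\|\varepsilon_a^t\|^2\le\theta^2\|p_a^t\|^2$ for all $a,t$.

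We call the compressors *sure* if this holds without the expectation. Neither unbiasedness nor independence is required. Top-$k$, Rand-$k$ and acknowledged independent packet losses are all covered. We set
$$\eta:=\frac{1-\theta}4,\qquad\beta:=1-\alpha,\qquad\mu:=\frac{\alpha\theta}{\beta\eta},\qquad\text{and require }\mu\le\frac18.\tag{8}$$

**Theorem 1.** *Let Assumptions 1 and 2 and (8) hold. Let $\zeta$ be the exact run with $\zeta^0=z^0$ and the same input.*

*(a) If the algorithm is closed, then for all $t$ and all $\ell>0$,*
$$\mathbb E\|z^t-\zeta^t\|^2\le(23\mu\|r^0\|)^2,\qquad\mathbb P\Big(\sup_t\|z^t-\zeta^t\|>23\ell\mu\|r^0\|\Big)\le\ell^{-2}.$$
*For sure compressors,*
$$\sup_{t\ge0}\|z^t-\zeta^t\|\le23\mu\|r^0\|.\tag{9}$$

*(b) With an input,*
$$\|O(z,v)-O(\zeta,v)\|_t\le\frac{2\mu}\eta\big(\|r^0\|+\|\Delta v\|_t\big).\tag{10}$$

*(c) If $T$ is replaced by an arbitrary sequence of nonexpansive maps and $\mu\le\eta/8$, then*
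$$\mathbb E\|z^t-\zeta^t\|^2\le(2\mu/\eta)^2\big(\|r^0\|^2+\|\Delta r\|_t^2\big).$$

The bound (9) is proportional to the length of the *first step*, however far the exact run travels afterwards. Part (c) applies, for instance, to a realization of minibatches or of a switching graph.

**Theorem 2.** *Let the algorithm be closed, with a nonempty fixed-point set $Z$, and let Assumptions 1 and 2 and (8) hold. Let $z^\star$ be the point of $Z$ nearest to $z^0$, and $D:=\|z^0-z^\star\|$.*

*(a) The sequence $z^t$ converges almost surely to a point of $Z$, and*
$$\mathbb E\|T(z^t)-z^t\|^2\le\frac{130D^2}{\alpha\beta(t+1)}.$$
*If $T$ is affine, the limit is that of the exact run.*

*(b) If every exact run halves its distance to $Z$ within $H$ iterations, then*
$$\mathbb E\operatorname{dist}(z^t,Z)^2\le KD^2e^{-t/(KH)}.$$

*(c) Let the compressors be sure and $\nu>0$. Suppose that, for all $\epsilon>0$, every exact run starting within $6D$ of $z^\star$ reaches residual $\epsilon$ in $\lceil(M/\epsilon)^\nu\rceil$ iterations. Then $\|T(z^t)-z^t\|\le\epsilon$ for all*
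$$t\ge K_\nu(M/\epsilon)^\nu+K\alpha^{-1}\log(2+D/\epsilon),$$
*where $K_\nu$ depends only on $\nu$.*

In particular, compressed ADMM solves every convex instance of (1) that has a point with $0\in\sum_i\partial f_i(x)$. For nonconvex costs we measure optimality by $(\phi^t)^2:=N\delta^2\|\nabla f(\bar x^t)\|^2+\|x_\perp^t\|^2$.

**Theorem 3.** *Let $f\ge f^\star$, and scale the costs so that each $\nabla f_i$ is $1$-Lipschitz. Run (6) with its consensus block implemented by Algorithm 1, under Assumption 2 and (8). If $\delta,\gamma\in(0,1]$ and $\gamma(\tau+2\mu/\eta)\le1/16$, then*
$$\sum_{t\ge0}\mathbb E(\phi^t)^2\le\frac{5V^0}\gamma+48C^2,$$
*where $V^0:=N\delta(f(\bar x^0)-f^\star)+\frac32\|x_\perp^0\|^2$ and $C:=\big(\tau_0+\frac{2\mu}{\eta\sqrt{2\rho}}\big)\|r^0\|$. If $f$ is radially unbounded, $x^t$ converges almost surely to the set of consensual stationary points.*

Thus compression adds at most $2\mu/\eta\le2/c$ to the tracking gain of the uncompressed block, for every graph and every $\rho$.

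**Remark 1.** Condition (8) holds for every compressor when $\alpha\le c/65$. It also holds for standard ADMM, $\alpha=1/2$, when $\theta\le1/33$. This precision costs less than a byte per coordinate (Remark 3). Finally, applying a compressor $j$ times to its own error replaces $\theta$ by $\theta^j$. Hence any $\alpha$ can be kept with $O(c^{-1}\log(2/\beta))$ messages per iteration, whatever the problem or the target accuracy.

**Remark 2.** Theorem 3 does not assert (9) for the nonconvex closed loop, where nearby exact runs can separate at a saddle. As in [1], the copies of each block must agree. The numerical constants are not optimized.

## IV. Algorithm Analysis

The analysis has three steps. We show that the link error is driven only by changes of the residual, that these changes are square summable, and that link errors perturb the trajectory through their squares. The lemmas are proved in the Appendix.

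### A. Link Subsystem

Since $h^{t+1}=g^t+\eta e^t-\varepsilon^t$, Algorithm 1 gives
$$e^{t+1}=(1-\eta)e^t+\varepsilon^t,\qquad p^{t+1}=\Delta g^t+(1+\eta)\varepsilon^t-\eta^2e^t.\tag{11}$$
Define
$$b:=\eta e/\theta,\qquad Q:=\|p\|^2+\|b\|^2,\qquad U:=\|p\|^2+2\|b\|^2.$$
Then $Q\le U\le2Q$, $U^0=\|r^0\|^2$ and $\|\alpha e\|=\mu\beta\|b\|$.

**Lemma 1.** *We have $\mathbb E_t\|\Delta e^t\|^2\le2\theta^2Q^t$ and*
$$\mathbb E_tU^{t+1}\le U^t-\eta Q^t+\frac1{2\eta}\mathbb E_t\|\Delta g^t\|^2.$$

### B. Residual Dynamics

**Lemma 2.** *Let $8\mu\theta\le\lambda\le\beta\eta/\alpha$ and $W:=\|g\|^2+\lambda U$. Then*
$$\mathbb E_tW^{t+1}\le W^t-\frac{\lambda\eta}2Q^t+\frac1\alpha\mathbb E_t\|\Delta v^t\|^2.$$
*Moreover, the residual norm of a closed exact run is nonincreasing.*

### C. Comparison with an Exact Run

The virtual iterate $w:=z+\alpha e$ satisfies $w^{t+1}=w^t+\alpha g^t$.

**Lemma 3.** *Let $\zeta$ be any exact run with the same input. Set $d:=w-\zeta$ and $\tilde O:=O(z,v)-O(\zeta,v)$. Then, on every sample path,*
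$$\|d^{t+1}\|^2\le\|d^t\|^2-\frac{\alpha\beta}2\|g^t-r^t\|^2-\alpha\|\tilde O^t\|^2+2\alpha\beta\mu^2Q^t.$$

### D. Proof of Theorem 1

If $\theta\le1/2$, then $\eta\ge1/8$. Otherwise $\alpha/\eta=\mu\beta/\theta\le1/4$. In both cases,
$$\alpha/\eta\le8,\qquad\alpha\beta/\eta\le2.\tag{12}$$
Since $\beta\eta/\alpha=\theta/\mu$ and $\mu\le1/8$, both $\lambda=\beta\eta/\alpha$ and $\lambda=\min\{1,\beta\eta/\alpha\}$ are admissible in Lemma 2.

*(a)* Take $\lambda=\min\{1,\beta\eta/\alpha\}$. By (12), $\alpha\beta/(\lambda\eta)\le64$ and $\beta^2/\lambda\le2$. Hence
$$2\alpha\beta\mu^2Q\le256\mu^2\cdot\frac{\lambda\eta}2Q,\qquad\|\alpha e\|^2\le\mu^2\lambda U\le\mu^2W,\qquad W^0\le2\|r^0\|^2.\tag{13}$$
By Lemmas 2 and 3,
$$\Phi:=\|d\|^2+256\mu^2W$$
is a nonnegative supermartingale, with $\Phi^0\le512\mu^2\|r^0\|^2$. For sure compressors it is nonincreasing. By Cauchy–Schwarz,
$$\|z-\zeta\|^2\le(\|d\|+\mu\sqrt W)^2\le\tfrac{257}{256}\Phi.$$
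The claims follow from $514\le23^2$ and the maximal inequality for nonnegative supermartingales.

*(b)* Take $\lambda=\beta\eta/\alpha$, so that $\alpha W^0\le\|r^0\|^2$. Let $\Sigma:=\sum_{k\le t}\mathbb EQ^k$. Lemma 2 gives $\frac{\beta\eta^2}2\Sigma\le\|r^0\|^2+\|\Delta v\|_t^2$. Lemma 3 gives $\|\tilde O\|_t^2\le2\beta\mu^2\Sigma$. Together they imply (10).

*(c)* Lemmas 1 and 3 do not use time invariance. Lemma 3 gives $\|g-r\|_t^2\le4\mu^2\Sigma$, and therefore
$$\sum_{k<t}\mathbb E\|\Delta g^k\|^2\le2\|\Delta r\|_t^2+32\mu^2\Sigma.$$
Summing Lemma 1 over $k<t$ and using $U^t\ge\eta Q^t$, we get
$$\eta^2\Sigma\le\|r^0\|^2+\|\Delta r\|_t^2+16\mu^2\Sigma.$$
The last term is at most $\eta^2\Sigma/4$. Finally, $\mathbb E\|d^t\|^2\le\mu^2\Sigma/2$ and $\mathbb E\|\alpha e^t\|^2\le\mu^2\Sigma$, so $\mathbb E\|z^t-\zeta^t\|^2\le3\mu^2\Sigma$. ∎

### E. Proof of Theorem 2

We use $\lambda=\min\{1,\beta\eta/\alpha\}$ and (13). Note that $256\mu^2\le4$ and $W^0\le8D^2$.

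*(a)* Apply Lemma 3 to the constant run $\zeta\equiv z^\star$. The supermartingale $\Phi$ then starts below $33D^2$ and has decrement at least $\frac{\alpha\beta}2\|g^t\|^2$. Hence $\sum_t\mathbb E\|g^t\|^2\le66D^2/(\alpha\beta)$. By Lemma 2 and (12),
$$\sum_t\lambda\,\mathbb EU^t\le\frac{4W^0}\eta\le\frac{64D^2}{\alpha\beta}.$$
Since $\mathbb EW^t$ is nonincreasing, the rate follows.

Also $W^t\to0$ almost surely, so $g^t\to0$ and $z^t-w^t\to0$. By supermartingale convergence, $\|w^t-z'\|$ converges almost surely for all $z'$ in a countable dense subset of $Z$, and thus for all $z'\in Z$. The bounded sequence $w^t$ has a cluster point. This point lies in $Z$ and is therefore the limit.

If $T$ is affine with linear part $S$, then $w^t-\zeta^t$ stays in the range of $I-S$. The difference of the limits also lies in $\ker(I-S)$, which is orthogonal to that range. Hence the limits agree.

*A restart inequality.* Fix $k$ and $m$, and set $k':=k+m+\lceil1/\eta\rceil$. Start an exact run at $\zeta^k:=w^k$. By Lemma 2,
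$$\Gamma:=\mathbb EW^k-\mathbb EW^{k'}\ge\frac{\lambda\eta}2\sum_{t=k}^{k'-1}\mathbb EQ^t.$$
Lemma 3 then gives
$$\mathbb E\|w^t-\zeta^t\|^2\le4\Gamma\qquad(k\le t\le k').\tag{14}$$
Some $t\in[k+m,k'-1]$ has $\lambda\,\mathbb EQ^t\le2\Gamma$. At that time $\lambda\,\mathbb EU^t\le4\Gamma$, and (13)–(14) give $\mathbb E\|z^t-\zeta^t\|^2\le(9/4)^2\Gamma$. Since $\|g^t\|\le\|r^{k+m}\|+2\|z^t-\zeta^t\|$,
$$\mathbb EW^{k'}\le\mathbb EW^t\le2\,\mathbb E\|r^{k+m}\|^2+45\Gamma.$$
Substituting the definition of $\Gamma$,
$$46\,\mathbb EW^{k'}\le45\,\mathbb EW^k+2\,\mathbb E\|r^{k+m}\|^2.\tag{15}$$

*(b)* Take $m=H$ and let $A^t:=\mathbb E\operatorname{dist}(w^t,Z)^2$. Distances to $Z$ do not increase along exact runs, and residuals are at most twice these distances. Thus $\mathbb E\|r^{k+H}\|^2\le A^k$, and (14) gives $A^{k'}\le A^k/2+8\Gamma$. For $\Psi^t:=A^t+9\,\mathbb EW^t$, inequality (15) yields
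$$\Psi^{k'}\le\tfrac12A^k+8\,\mathbb EW^k+\mathbb EW^{k'}\le\big(1-\tfrac1{414}\big)\Psi^k.$$
The sequence $\Psi^t$ is nonincreasing, by Lemma 2 and by Lemma 3 applied at the projection of $w^t$ onto $Z$.

An exact step has length at most $2\alpha$ times the distance to $Z$, so $H\ge1/(4\alpha)$ whenever $D>0$. By (12), $k'-k\le33H$. The claim follows because $\Psi^0\le73D^2$ and $\mathbb E\operatorname{dist}(z^t,Z)^2\le2\Psi^t$.

*(c)* All the estimates now hold pathwise, and $\|w^k-z^\star\|^2\le33D^2$. Let $\epsilon_j^2:=8D^2(91/92)^j$. If $W^k\le\epsilon_j^2$, then (15) with $m=\lceil(2M/\epsilon_j)^\nu\rceil$ gives $W^{k'}\le\epsilon_{j+1}^2$. Summing the lengths $k'-k$ over the indices with $\epsilon_j>\epsilon$ gives the stated time. The bound persists because $W$ is nonincreasing. ∎

### F. Proof of Theorem 3

Drive an exact consensus block with the input $v^t$ generated by the compressed closed loop, and let $\tau':=\tau+2\mu/\eta$. By (7) and (10), the tracking error $\xi=(\xi^y,\xi^s):=Y-\mathbf 1\otimes\bar v$ of the compressed block satisfies $\|\xi\|_t\le\tau'\|\Delta v\|_t+C$. Set $u:=\xi^y-\delta\xi^s$. Since $\|\Delta v\|\le\sqrt2\|\Delta x\|$,
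$$\|u\|_t\le2\tau'\|\Delta x\|_t+\sqrt2\,C.\tag{16}$$

With $G:=\frac1N\sum_i\nabla f_i(x_i)$, update (6) reads
$$\Delta x=\gamma(u-x_\perp-\delta\,\mathbf 1\otimes G),\qquad\text{where }N\|G-\nabla f(\bar x)\|^2\le\|x_\perp\|^2.$$
In particular, $\|\Delta x\|\le\gamma(\sqrt3\,\phi+\|u\|)$. The descent lemma and convexity of the squared norm give
$$N\delta\,\Delta f(\bar x)\le-\tfrac\gamma2N\delta^2\|\nabla f(\bar x)\|^2+\gamma\|x_\perp\|^2+\gamma N\|\bar u\|^2,$$
$$\Delta\|x_\perp\|^2\le-\gamma\|x_\perp\|^2+\gamma\|u_\perp\|^2.$$
Thus $V:=N\delta(f(\bar x)-f^\star)+\frac32\|x_\perp\|^2$ satisfies $\Delta V\le-\frac\gamma2\phi^2+\frac{3\gamma}2\|u\|^2$. Summing,
$$\|\phi\|_t^2\le2V^0/\gamma+3\|u\|_t^2,\qquad\|\Delta x\|_t\le\sqrt{6\gamma V^0}+4\gamma\|u\|_t.$$

These finite-horizon norms are finite, by Lipschitz continuity and Assumption 2. Inserting the second bound in (16) and using $\gamma\tau'\le1/16$ gives $\|u\|_t^2\le\frac34V^0/\gamma+16C^2$. The stated estimate follows.

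Almost surely, then, $\phi^t\to0$ and $\sum_t\|u^t\|^2<\infty$. Hence $V^t$ is bounded, and radial unboundedness gives the last claim. ∎

## V. Fundamental Limits

### A. Data Rate

A *digital link* for a block in $\mathbb R^n$ is any deterministic encoder and decoder of the following kind. At time $t$, the encoder has seen $z^0$ and $T(z^0),\dots,T(z^t)$. It sends a word from a prefix-free code, which may depend on $z^0$ and on earlier words. The next state $z^{t+1}$ is a function of $z^0$ and the words sent so far. The link has *rate* $R$ if its first $t$ words contain at most $Rnt$ bits, for every $t\ge1$.

Let $R^\star(\alpha)$ be the infimum of the rates at which, for all sufficiently large $n$, some link guarantees $\sup_t\|z^t-\zeta^t\|\le1/8$ for every $z^0$ and every nonexpansive $T$ with $\|r^0\|\le1$.

**Theorem 4.** *For every $\alpha\in(0,1)$,*
$$\max\Big\{\alpha,\ \frac12\log_2\frac1{1-\alpha}-3\Big\}\le R^\star(\alpha)\le\log_2\Big(1+\frac{736\,\alpha}{1-\alpha}\Big).$$
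*Hence $R^\star(\alpha)=\Theta(\log\frac1{1-\alpha})$ uniformly on $(0,1)$. For $\alpha=1$, no finite rate suffices.*

The proof is in Appendix D.

### B. Number of Integrators

Let $q$ be the forward shift and $m^t:=T(z^t)-z^0$. A *linear link* starts at rest and satisfies
$$z-z^0=G_{zm}(q)\,m+G_{z\varepsilon}(q)\,\varepsilon,\qquad p=G_{pm}(q)\,m+G_{p\varepsilon}(q)\,\varepsilon.$$
The four scalar transfer functions are real, rational, proper and stable, and all but $G_{pm}$ are strictly proper. We require $1-G_{zm}$ to have a simple zero at $q=1$ and no other zero in $|q|\ge1$.

The *order* of the link is the multiplicity of the zero of $G_{z\varepsilon}G_{pm}$ at $q=1$, which counts its integral actions. The link of [1] has order one:
$$G_{zm}=-G_{z\varepsilon}=\frac\alpha{q(q-1+\alpha)},\qquad G_{pm}=1-q^{-1},\qquad G_{p\varepsilon}=q^{-1}.$$
Algorithm 1 has order three:
$$G_{zm}=\frac\alpha{q-1+\alpha},\qquad G_{z\varepsilon}=-\frac{q-1}{q-1+\eta}\,G_{zm},\qquad G_{pm}=(1-q^{-1})(1-G_{zm}).$$

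**Theorem 5.** *Fix a linear link and $\theta\in(0,1)$. There is a sure compressor on $\mathbb R^2$ with constant $\theta$ such that:*

*(a) if the order is one, $z^t$ diverges exponentially for some rotation $T$;*

*(b) if the order is two, $\sup_t\|z^t-\zeta^t\|/\|r^0\|$ is unbounded over rotations $T$, where $\zeta$ is the run of the same link without compression.*

*Moreover, for every $\alpha$ and $\theta$, the consensus block with the link of [1] is exponentially unstable for some ring, some $\rho$ and some sure compressor with constant $\theta$.*

The proof is in Appendix E. Its compressor is biased, so it lies outside the assumptions of [1].

## VI. Conclusions

For averaged iterations, compression and algorithm design separate. A single link preserves trajectories, convergence rates and input-output behavior, at a data rate determined by the relaxation parameter alone. Averaging cannot be dropped, and among linear links three integrators are necessary and sufficient. The exact constant in Theorem 4 remains open.

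## Appendix

### A. Proof of Lemma 1

We drop the index $t$ and write $+$ for $t+1$. By (11), $\Delta e=\varepsilon-\theta b$, which gives the first bound. Since $(1+\eta)\theta\le1-3\eta$, (11) also gives
$$\|p^+\|\le(1-3\eta)\|\varepsilon/\theta\|+\eta\|b\|+2\eta\,\frac{\|\Delta g\|}{2\eta},\qquad b^+=(1-\eta)b+\eta\,\varepsilon/\theta.$$
Both right-hand sides are convex combinations. Hence
$$\|p^+\|^2\le(1-3\eta)\|\varepsilon/\theta\|^2+\eta\|b\|^2+\frac{\|\Delta g\|^2}{2\eta},\qquad\|b^+\|^2\le(1-\eta)\|b\|^2+\eta\|\varepsilon/\theta\|^2.\tag{17}$$
Add the first inequality to twice the second and use $\mathbb E_t\|\varepsilon/\theta\|^2\le\|p\|^2$. ∎

### B. Proof of Lemma 2

Assumption 1 at consecutive times gives $\|\Delta z+\Delta g\|^2\le\|\Delta z\|^2+\|\Delta v\|^2$. Substitute $\Delta z=\alpha(g-\Delta e)$ and $2\langle\Delta g,g\rangle=\|g^+\|^2-\|g\|^2-\|\Delta g\|^2$ to get
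$$\alpha(\|g^+\|^2-\|g\|^2)+\beta\|\Delta g\|^2\le2\alpha\langle\Delta g,\Delta e\rangle+\|\Delta v\|^2.$$
With $\Delta e=0$ and $\Delta v=0$, this proves the claim on exact runs. In general, Young's inequality gives
$$\|g^+\|^2-\|g\|^2+\frac\beta{2\alpha}\|\Delta g\|^2\le\frac{2\alpha}\beta\|\Delta e\|^2+\frac1\alpha\|\Delta v\|^2.$$
By Lemma 1, the first term on the right has conditional mean at most $4\mu\theta\eta Q\le\lambda\eta Q/2$. Now add $\lambda$ times the inequality for $U$ in Lemma 1, and use $\lambda/(2\eta)\le\beta/(2\alpha)$. ∎

### C. Proof of Lemma 3

Let $\tilde g:=g-r$, so that $d^+=d+\alpha\tilde g$ and $z-\zeta=d-\alpha e$. Assumption 1 gives
$$2\langle\tilde g,d-\alpha e\rangle\le-\|\tilde g\|^2-\|\tilde O\|^2.$$
Therefore
$$\|d^+\|^2\le\|d\|^2-\alpha\beta\|\tilde g\|^2-\alpha\|\tilde O\|^2+2\alpha\langle\tilde g,\alpha e\rangle.$$
The last term is at most $\frac{\alpha\beta}2\|\tilde g\|^2+\frac{2\alpha}\beta\|\alpha e\|^2$, and $\|\alpha e\|^2\le\mu^2\beta^2Q$. ∎

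### D. Proof of Theorem 4

*Upper bound.* Run Algorithm 1 with $1/\theta=1+736\alpha/\beta$, so that $\mu=1/184$. To avoid sending a real scale factor, we use a standard zooming device. Set
$$\hat p^0:=1,\qquad\hat p^t:=\max\{\|p^t\|,\hat p^{t-1}/2\}.$$
It suffices to ensure $\|\varepsilon^t\|\le\theta\hat p^t$. Indeed, since $1-3\eta\ge1/4$, (17) then holds with $\hat p^+$ in place of $\|p^+\|$ and $\hat p$ in place of $\|\varepsilon/\theta\|$. The analysis therefore applies with $\hat p$ replacing $\|p\|$ in $Q$ and $U$. It gives $W^t\le2$ and $\|z^t-\zeta^t\|\le23\mu=1/8$.

Let $\sigma^t$ be the least power of two that is at least $\hat p^t$, with $\sigma^{-1}:=1$. Then $\sigma^t\ge\sigma^{t-1}/2$ and $\sigma^t\le2\sqrt{2/\lambda}$. Each word has three parts.

1. The nonnegative integer $\log_2(2\sigma^t/\sigma^{t-1})$, in unary. Over $t$ words this takes $2t+O_\alpha(1)$ bits.
2. The least multiple $\varsigma$ of $\sigma^t/n$ with $\varsigma\ge\hat p^t$. This takes $\lceil\log_2n\rceil$ bits, and $\varsigma\le(1+2/n)\hat p^t$.
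3. The center nearest to $p^t$ in a covering of the ball of radius $\varsigma$ by balls of radius $\theta\varsigma/(1+2/n)$.

By Rogers' theorem [18], for $n\ge9$ and $1<L<n$, a ball of radius $L$ in $\mathbb R^n$ can be covered by $Kn^{5/2}L^n$ unit balls. The rate is thus $\log_2(1/\theta)+o(1)$ as $n\to\infty$.

*First lower bound.* Take $z^0=0$ and let $T$ be constant, with value in the unit ball. At time $t=\lceil1/\alpha\rceil\le2/\alpha$, the possible values of $\zeta^t$ fill a ball of radius at least $1/2$. There are at most $2^{Rnt}$ values of $z^t$. Comparing volumes gives $2^{Rnt}\ge4^n$, so $R\ge\alpha$.

*Second lower bound.* We may assume $\beta\le1/64$. Let $t:=\lfloor1/(16\beta)\rfloor$, or let $t$ be arbitrary if $\beta=0$. Set $n':=n-2t$ and $z^0:=u_0/\sqrt2$ for a unit vector $u_0$. We construct $T$ as a resisting oracle [19].

Suppose that at step $k<t$ we have orthonormal vectors $u_0,\dots,u_k$ whose span contains $z^0,\dots,z^k$, and orthonormal vectors $a_0,\dots,a_{k-1}$. Each possible next word $\omega$ determines $z^{k+1}$. Choose a unit vector $u_\omega\perp u_0,\dots,u_k$ with $z^{k+1}\in\operatorname{span}(u_0,\dots,u_k,u_\omega)$.

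Let $a$ be uniform on the unit sphere of an $n'$-dimensional subspace orthogonal to $u_0,\dots,u_k,a_0,\dots,a_{k-1}$. The variable $1-\langle u_\omega,a\rangle^2$ stochastically dominates $\mathrm{Beta}(\frac{n'-1}2,\frac12)$, and hence $\mathrm{Beta}(\frac{n'-1}2,1)$. Thus
$$\mathbb P\big(1-\langle u_\omega,a\rangle^2\le x\big)\le x^{(n'-1)/2}.$$
By Kraft's inequality and a union bound, some value $a_k$ satisfies
$$1-\langle u_\omega,a_k\rangle^2>4^{-(|\omega|+1)/(n'-1)}\qquad\text{for all }\omega.$$
Answer $T(z^k):=\sum_{j\le k}\langle z^k,u_j\rangle a_j$, and set $u_{k+1}:=u_\omega$ for the word that is then sent.

Let $T_0:=\sum_{k<t}a_ku_k^\top$, and let $T_1$ be an orthogonal matrix with $T_1u_k=a_k$ for $k<t$. Both are nonexpansive, have $\|r^0\|=1$ and reproduce all the answers. They therefore lead to the same $z^t$.

We have $\|T_1^tu_0\|=1$. On the other hand, $\langle u_j,a_k\rangle=0$ for $j\le k$, so Jensen's inequality gives
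$$\|T_0^tu_0\|^2=\prod_{k=0}^{t-2}\langle u_{k+1},a_k\rangle^2\le\exp\Big(-(t-1)\,4^{-(Rn+1)/(n'-1)}\Big).$$
Moreover, $\|(\beta I+\alpha T_i)^t-T_i^t\|\le2\beta t\le1/8$. Both exact runs are within $1/8$ of $z^t$, so
$$1-\|T_0^tu_0\|\le\frac{\sqrt2+1}4,\qquad\text{and hence}\qquad\|T_0^tu_0\|^2\ge e^{-2}.$$
Letting $n\to\infty$ gives $4^R\ge(t-1)/2$. This is at least $1/(64\beta)$ if $\beta>0$, and is arbitrarily large if $\beta=0$. ∎

**Remark 3.** Rounding each coordinate to a multiple of $\theta\sigma^t/\sqrt n$ can replace parts 2 and 3 of each word. By volume, there are at most $(\sqrt{2\pi e}\,(1+1/\theta))^n$ outcomes, which is under $7.2$ bits per coordinate for $\theta=1/33$. In a network, each block can start from $\hat p_a^0=\|p_a^0\|$ and send its first exponent once. Theorems 1–3 then hold unchanged with finite messages.

### E. Proof of Theorem 5

Identify $\mathbb R^2$ with $\mathbb C$. Take $T(z)=e^{i\omega}z$, $z^0=1$ and $\mathcal C(p)=(1-\kappa)p$, where $\kappa\ne0$ is purely imaginary and small, with $|\kappa|\le\theta$. Then $\varepsilon=\kappa p$, so $z-1=G(q)m$ with
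$$G:=G_{zm}+\frac{\kappa\,G_{z\varepsilon}G_{pm}}{1-\kappa\,G_{p\varepsilon}},\qquad G(1)=1.$$
The transform of $z^t$ is
$$\frac q{q-1}\cdot\frac{1-G(q)}{1-e^{i\omega}G(q)}.$$

Choose $q_0<1$ so that the four transfer functions are analytic on $|q|\ge q_0$, and $q=1$ is the only zero of $1-G_{zm}$ there. For small $\kappa$ and $\omega\ne0$, Rouché's theorem shows that the transform has exactly one pole $e^s$ in this region, given by $G(e^s)=e^{-i\omega}$. On $|q|=q_0$, the transform differs from $q/(q-1)$ by $O(\omega)$. Contour inversion and $z^0=1$ then give, uniformly in $t$,
$$z^t=(1+O(\omega))\,e^{st}+O(\omega).$$

Write $\log G_{zm}(e^s)=-c_1s+c_2s^2+O(s^3)$, with real coefficients and $c_1\ne0$. For a link of order $k$,
$$\log G(e^s)=\log G_{zm}(e^s)+\kappa's^k+O(s^{k+1}),$$
where $\kappa'$ is a nonzero real multiple of $\kappa/(1-\kappa G_{p\varepsilon}(1))$. In particular, $\kappa'$ is small and not real.

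If $k=1$, then $s=i\omega/(c_1-\kappa')+O(\omega^2)$. This has positive real part for all small $\omega$ of one sign, which proves (a).

If $k=2$, then
$$s=\frac{i\omega}{c_1}-\frac{(c_2+\kappa')\,\omega^2}{c_1^3}+O(\omega^3),$$
and the same formula with $\kappa'=0$ describes $\zeta$. At $t=\lfloor\omega^{-2}\rfloor$, as $\omega\to0$,
$$|z^t-\zeta^t|\to e^{-c_2/c_1^3}\,\big|e^{-\kappa'/c_1^3}-1\big|>0.$$
Since $|r^0|\le|\omega|$, this proves (b).

Finally, consider the consensus block on a ring, with messages in $\mathbb R^{2n}\cong\mathbb C^n$ and zero input. As $\rho\to\infty$, the map (4) tends to the permutation that forwards each message to the other neighbor. This permutation has the eigenvalues $e^{\pm2\pi i/N}$. By the case $k=1$, for large $N$ its closed loop with the link of [1] has an eigenvalue outside the unit disc. By continuity, that eigenvalue persists for large finite $\rho$. ∎
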